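\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\hx}{\widehat x}
\newcommand{\hw}{\widehat w}
\DeclareMathOperator{\Diag}{Diag}

\title{The Exact Worst-Case Rate of the Proximal Gradient Method for $\ell_p$-Regularized Least Squares with Two Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent For $\ell_p$-regularized least squares with $0<p<1$, the proximal-gradient method with a constant step in the descent range converges to a critical point. The rate is linear when the Hessian on the support of the limit is positive definite. We determine the worst-case rate without this condition for matrices with two rows and $n\geq3$ columns. For every real $p\in\,]0,1[$, the distance to the limit is $O(k^{-1/(2n-3)})$, and there is an instance on which, for each admissible step, some initial point gives exactly this order. The worst Kurdyka--\L ojasiewicz exponent in this class is $(2n-2)/(2n-1)$. Both bounds come from a correspondence between degenerate critical points and quadrature formulas, and the extremal matrices are built from Gauss--Radau rules. The restriction on the number of rows cannot be dropped. For every $N\geq3$ we construct an invertible matrix of size at most $24\sqrt N$ for which, with a suitable step close to the largest admissible one, the distance has exact order $k^{-1/(N-2)}$, both from the origin and from an open set of initial points. The limits in these examples are saddle points.

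\medskip
\noindent{\small\emph{Keywords}: Proximal gradient algorithms; Nonconvex regularization; Least squares; Kurdyka--\L ojasiewicz exponent; Gaussian quadrature}

\medskip
\noindent{\bf Mathematics Subject Classification:} 90C26; 90C30; 65D32.
\end{abstract}

\section{Introduction}

The speed of a descent method near its limit is usually estimated through the Kurdyka--\L ojasiewicz (KL) exponent of the objective \cite{AB,ABS}. For least squares with the $\ell_1$, SCAD or minimax concave penalty, this exponent is $1/2$ and convergence is linear \cite{LP}. These objectives are piecewise quadratic. The power penalty $\|x\|_p^p$, $0<p<1$, is not, and the exponent of the corresponding objective is described as unknown in \cite[Section~1]{HLMY}.

Brito, Lara and Yuan \cite{BLY} study a weighted proximal-gradient method for strongly quasar-convex regularizers. For the power penalty, their iteration reads
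\begin{equation}\label{eq:pg}
 x_{k+1}\in{\rm Prox}_{\beta\rho\|\cdot\|_p^p}\bigl(x_k-2\kappa\beta A^\top(Ax_k-b)\bigr),
\end{equation}
and it decreases $F_\kappa(x)=\kappa\|Ax-b\|^2+\rho\|x\|_p^p$. They prove that the whole sequence converges for every real $p\in\,]0,1[$ \cite[Theorem~4.7]{BLY}. They obtain a linear rate if the Hessian on the support of the limit is positive definite \cite[Corollary~4.8]{BLY}. We ask which rate can be added to the first of these statements without the hypothesis of the second.

Earlier explicit rates concern nondegenerate limits. Linear convergence is proved in \cite{ZLX} under positive definiteness and in \cite{HLMQY,HLMY} when the limit is a local minimizer; the two conditions are equivalent \cite[Theorem~3.2]{HLMY}. The exponent $1/2$ is reduced to the support in \cite{WPY}, and a critical point with a degeneracy of third order appears in \cite{CGWY}. For rational $p=j/l$, the substitution $|x_i|=z_i^l$ and the general estimate of \cite{DK} give the exponent $1-1/(2l(6l-3)^{n-1})$. The resulting rate deteriorates exponentially with $n$, depends on the denominator of $p$, and is unavailable for irrational $p$.

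We give the exact answer for two measurements. If $A\in\R^{2\times n}$ and $n\geq3$, every sequence generated with a constant step in the descent range satisfies
\[
 \|x_k-\hx\|=O\bigl(k^{-1/(2n-3)}\bigr),\qquad
 F_\kappa(x_k)-F_\kappa(\hx)=O\bigl(k^{-(2n-1)/(2n-3)}\bigr),
\]
where $\hx$ is its limit. Both orders are attained for every real $p\in\,]0,1[$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The proof uses the homogeneity of the penalty to eliminate the radial variable of a dual function. In the main case, what remains is the difference between a generalized Stieltjes transform of a positive measure and that of a discrete measure, with one atom for each active column. The degeneracy of the critical point is then measured by the degree of exactness of a quadrature formula.

These extremal sequences start at specially chosen points. Our second construction shows that, for general matrices, slow convergence also occurs from the usual initial point $x_1=0$ and from an open set of initial points (Theorem~\ref{thm:origin}). In it, the reciprocal of the rate exponent grows quadratically with $n$, so the rank restriction in the upper bound is essential. The limit is a strict saddle, in contrast with the avoidance theorems for weakly convex problems \cite{DD}.

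Several ingredients are classical. The dual function is of Toland type \cite{Tol}, and the bound on the degree of a quadrature formula is the standard one \cite{Gau}. The sign of the fourth derivative of the penalty was exploited in \cite{HLMY}. Chains of monomial relations are a familiar source of large \L ojasiewicz exponents \cite{Kol}.

Section~\ref{sec:prelim} relates degenerate critical points to convergence rates. Section~\ref{sec:two} treats two measurements, Section~\ref{sec:origin} constructs the slow sequences issued from the origin, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Basic Definitions}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\one$ for the vector of ones. The notation $a_k\asymp b_k$ means that $a_k/b_k$ eventually lies between two positive constants. Implicit constants may depend on the data, the step and the initial point. The following hypotheses are denoted collectively by (A):
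\begin{enumerate}
\item[(A1)] $A\in\R^{m\times n}$, $b\in\R^m$, $0<p<1$, $\rho>0$ and $0<\kappa\leq1$. We set $L=2\|A\|^2$ and $\mu=2\lambda_{\min}(A^\top A)$.
\item[(A2)] The step is admissible, that is, $\beta>0$ and $\kappa\beta L<1$. The sequence $\{x_k\}_k$ satisfies \eqref{eq:pg}, with arbitrary proximal selections.
\end{enumerate}
The choice $\kappa=1$ is the usual proximal-gradient method. Since only $\sqrt\kappa A$ and $\sqrt\kappa b$ enter \eqref{eq:pg}, results proved for $\kappa<p$ hold for every $\kappa$.

By \cite[Theorem~4.7]{BLY} and its proof, under (A) the sequence converges to a critical point $\hx$ of $F_\kappa$. Its support and signs eventually equal those of $\hx$. Let $S$ be this support, let $\Phi_S$ be the restriction of $F_\kappa$ to $\R^S$, and put $H_S=\nabla^2\Phi_S(\hx_S)$. There are $c_1,c_2>0$ such that, for large $k$,
\begin{equation}\label{eq:descent}
\begin{aligned}
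 F_\kappa(x_k)-F_\kappa(x_{k+1})&\geq c_1\|x_{k+1}-x_k\|^2,\\
 \|\nabla\Phi_S(x_{k+1,S})\|&\leq c_2\|x_{k+1}-x_k\|.
\end{aligned}
\end{equation}
If $S=\emptyset$, the sequence is eventually zero.

As in \cite{BLY}, a function $f$ has \emph{KL exponent} $\theta\in[0,1[$ at $\hx$ if
\[
 (f(x)-f(\hx))^\theta\leq C\operatorname{dist}(0,\partial^Lf(x))
\]
for all $x$ near $\hx$ with $f(x)-f(\hx)$ positive and small. Here $\partial^L$ is the limiting subdifferential. The functions $F_\kappa$ and $\Phi_S$ have the same exponents at $\hx$ and $\hx_S$. Indeed, the distance above equals $\|\nabla\Phi_S(x_S)\|$ if $x$ has support $S$, and it exceeds $1$ if $x$ is near $\hx$ and has a larger support (cf.\ \cite[Proposition~2.9]{WPY}).

The next lemma is the usual KL estimate \cite{AB}.

\begin{lemma}\label{lem:rate}
Assume (A). If $F_\kappa$ has exponent $1-1/N$ at $\hx$, where $N\geq3$, then
$\|x_k-\hx\|=O(k^{-1/(N-2)})$ and $F_\kappa(x_k)-F_\kappa(\hx)=O(k^{-N/(N-2)})$.
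\end{lemma}
\begin{proof}
Put $\Delta_k=F_\kappa(x_k)-F_\kappa(\hx)$. We may assume $\Delta_k>0$ for all $k$, since otherwise the sequence is eventually constant. By \eqref{eq:descent}, $\Delta_k-\Delta_{k+1}\geq c\Delta_{k+1}^{2-2/N}$ for large $k$. Distinguishing whether or not $\Delta_{k+1}\leq\Delta_k/2$, we see that $\Delta_k^{-(N-2)/N}$ increases by at least a fixed positive amount at each step. This bounds $\Delta_k$. By Cauchy--Schwarz,
\[
 \sum_{j=k}^{2k-1}\|x_{j+1}-x_j\|\leq(k\Delta_k/c_1)^{1/2}=O(k^{-1/(N-2)}).
\]
Summation over dyadic blocks gives the distance estimate.
\end{proof}

\begin{definition}\label{def:order}
Let $\Phi$ be real analytic near a critical point $\hx$, and let $N\geq3$. We say that $\hx$ has \emph{order $N$ with coefficient $c\neq0$} if $\ker\nabla^2\Phi(\hx)$ is one-dimensional and some analytic curve with $x(0)=\hx$ and $x'(0)\neq0$ satisfies
\[
 \Phi(x(\tau))-\Phi(\hx)=c\tau^N+O(|\tau|^{N+1}),\qquad
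 \|\nabla\Phi(x(\tau))\|=O(|\tau|^{N-1}).
\]
If $N$ is odd, we can arrange $c>0$ by reversing the curve.
\end{definition}

Suppose that $(t,y)$, with $t\in\R$, are linear coordinates centered at $\hx$ in which $\nabla^2_{yy}\Phi(\hx)$ is nonsingular. The equation $\nabla_y\Phi=0$ defines an analytic curve $y(t)$ and the \emph{reduced function} $\phi(t)=\Phi(t,y(t))-\Phi(\hx)$. On this curve $\nabla\Phi=(\phi'(t),0)$, and $\phi''(0)$ is the Schur complement of $\nabla^2_{yy}\Phi(\hx)$ in the Hessian. Hence $\hx$ has order $N$ with coefficient $c$ whenever $\phi(t)=ct^N+O(|t|^{N+1})$ with $N\geq3$ and $c\neq0$.

\begin{lemma}\label{lem:order}
If $\hx$ has order $N$ with coefficient $c$, then $\Phi$ has exponent $1-1/N$ at $\hx$. If $c>0$, no smaller exponent is valid. If $N$ is even and $c<0$, the exponent $1/2$ is valid.
\end{lemma}
\begin{proof}
Take orthonormal coordinates $u=(t,y)$ whose $t$-axis is the kernel of the Hessian, and assume $\Phi(\hx)=0$. Put $e(u)=\|\nabla_y\Phi(u)\|$. This quantity is comparable to $\|y-y(t)\|$, and $\partial_t\nabla_y\Phi$ vanishes at the origin. Therefore
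\begin{equation}\label{eq:split}
 \Phi(u)=\phi(t)+O(e(u)^2),\qquad
 \partial_t\Phi(u)=\phi'(t)+O(\|u\|\,e(u)).
\end{equation}
The curve in Definition~\ref{def:order} is tangent to the kernel because $N\geq3$; we orient the $t$-axis along it. On this curve $e^2=O(|\tau|^{2N-2})$, and $2N-2>N$. Consequently,
\begin{equation}\label{eq:phi}
 \phi(t)=c't^N+O(|t|^{N+1}),\qquad cc'>0.
\end{equation}
By \eqref{eq:split}, both $e$ and $|t|^{N-1}$ are $O(\|\nabla\Phi\|)$, so $|\Phi|=O(\|\nabla\Phi\|^{N/(N-1)})$. If $c>0$, evaluation along the curve for $\tau>0$ excludes smaller exponents. If $N$ is even and $c<0$, then $\phi\leq0$ near zero, and $\Phi\leq Ce^2$.
\end{proof}

We next describe the iteration where all coordinates are positive. Put
\[
 a_\beta=[2\beta\rho(1-p)]^{1/(2-p)},\qquad
 \chi(\xi)=\xi+\beta\rho p\,\xi^{p-1},\qquad \tau_\beta=\chi(a_\beta).
\]
On $[a_\beta,+\infty[$ we have $\chi'\geq1-p/2$. The scalar proximity operator is zero on $]-\tau_\beta,\tau_\beta[$ and equals $\chi^{-1}$ on $]\tau_\beta,+\infty[$; see \cite{BLR} or \cite[Lemma~2]{ZLX}. The input of the proximity operator in \eqref{eq:pg} is $Mx_k+d$, where
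\begin{equation}\label{eq:Md}
 M=I-2\kappa\beta A^\top A\succ0,\qquad d=2\kappa\beta A^\top b.
\end{equation}
Let $\Omega=\{x:Mx+d\in\,]\tau_\beta,+\infty[^n\}$. On $\Omega$ the iteration is single-valued and given by $T(x)=\chi^{-1}(Mx+d)$, coordinatewise. This is an analytic diffeomorphism of $\Omega$ onto $]a_\beta,+\infty[^n$, and
\begin{equation}\label{eq:implicit}
 M(x-T(x))=\beta\nabla F_\kappa(T(x)).
\end{equation}
Every critical point in $]a_\beta,+\infty[^n$ is a fixed point of $T$. An \emph{orbit} is a sequence in $\Omega$ with $x_{k+1}=T(x_k)$.

\begin{lemma}[Slow orbits]\label{lem:slow}
Assume (A1) and let $\beta$ be admissible. Let $\hx\in\,]a_\beta,+\infty[^n$ be a critical point of $F_\kappa$ of order $N$ with positive coefficient. Let $\{x_k^0\}_k$ be an orbit, possibly constant, that converges R-linearly to $\hx$. For every $\varepsilon>0$ there is an orbit $\{x_k\}_k$ with $\sup_k\|x_k-x^0_k\|<\varepsilon$ and
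\begin{equation}\label{eq:slow}
 \|x_k-\hx\|\asymp k^{-1/(N-2)},\qquad
 F_\kappa(x_k)-F_\kappa(\hx)\asymp k^{-N/(N-2)}.
\end{equation}
\end{lemma}
\begin{proof}
Use the variable $u=\beta^{-1/2}M^{1/2}(x-\hx)$ and put $\Phi(u)=F_\kappa(x)-F_\kappa(\hx)$. Then \eqref{eq:implicit} becomes $u-u^+=\nabla\Phi(u^+)$, where $u^+=T(u)$. The matrix $J=T'(0)=(I+\nabla^2\Phi(0))^{-1}$ is symmetric and has $1$ as a simple eigenvalue. It is positive definite, being similar to $\Diag(\chi'(\hx_i))^{-1}M$.

By the center manifold theorem for maps \cite[Section~5.1]{Kuz}, there is a locally invariant $C^2$ curve through $0$ tangent to $\ker(J-I)$. Take coordinates $(t,y)$ as in Lemma~\ref{lem:order}. If $u$ tends to zero on this curve, then $\nabla\Phi(u^+)=u-u^+$ is a chord of the curve, so $e(u^+)=o(|t-t^+|)$. Now \eqref{eq:split} and \eqref{eq:phi} give
\[
 t-t^+=(Nc'+o(1))(t^+)^{N-1},\qquad t^+=t+O(t^2).
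\]
An orbit $\{v_k\}_k$ starting on the curve with small $t>0$ therefore has $t_k\downarrow0$ and $t_{k+1}^{2-N}-t_k^{2-N}\to N(N-2)c'$. Moreover, $\Phi(v_k)=\phi(t_k)+O(t_k^{2N-2})$. Thus there are orbits satisfying \eqref{eq:slow} with $\sup_k\|v_k\|$ arbitrarily small.

We now combine such an orbit with the given orbit $u^0$ by the Lyapunov--Perron method. Since $T^{-1}$ is continuous, it suffices to approximate a tail of $u^0$, which we index from $k=0$. Let $\Pi$ be the spectral projector of $J$ for the eigenvalues below $1$. Choose $q\in\,]0,1[$ larger than these eigenvalues and such that $\|u^0_k\|=O(q^k)$. Write $\|z\|_q=\sup_kq^{-k}\|z_k\|$ and $R=T-J$, and consider the equation
\begin{equation}\label{eq:LP}
 z_k=J^k\Pi u^0_0+\sum_{j<k}J^{k-1-j}\Pi r_j-\sum_{j\geq k}J^{k-1-j}(I-\Pi)r_j,
\end{equation}
where $r_j=R(v_j+z_j)-R(v_j)$. The two sums are bounded linear operators of $r$ for the norm $\|\cdot\|_q$, and $R'(0)=0$. Fix a small $\delta>0$, and choose the tail so that $\|u^0\|_q\leq\delta/2$. If $\sup_k\|v_k\|\leq\delta$, the right-hand side of \eqref{eq:LP} is a $\frac12$-contraction of the ball $\|z\|_q\leq\delta$ into itself.

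For $v=0$ the fixed point is $u^0$, by variation of constants. Replacing $0$ by $v$ changes $r_j$ by $O(\|v_j\|\|z_j\|)$, so the fixed point tends to $u^0$ as $\sup_k\|v_k\|\to0$. Finally, \eqref{eq:LP} gives $z_{k+1}=Jz_k+r_k$, so $\{v_k+z_k\}_k$ is an orbit. It satisfies \eqref{eq:slow} because $z_k$ decays geometrically.
\end{proof}

\section{Least Squares with Two Measurements}\label{sec:two}

\subsection{Duality and a Stieltjes Representation}

In this subsection $A\in\R^{m\times s}$ has columns $a_1,\ldots,a_s$, and we work with the normalized objective
\begin{equation}\label{eq:normalized}
 \Phi(x)=\frac12\|Ax-b\|^2+\frac1p\sum_{i=1}^sx_i^p,\qquad x\in\,]0,+\infty[^s.
\end{equation}
Put $\nu=p/(1-p)$. On the cone where all $\langle a_i,w\rangle$ are positive, define
\[
 U(w)=\frac1\nu\sum_{i=1}^s\langle a_i,w\rangle^{-\nu},\qquad
 \Psi(w)=\frac12\|w\|^2-\langle b,w\rangle-U(w),
\]
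and let $X(w)$ be the vector with coordinates $\langle a_i,w\rangle^{-\nu-1}$.

\begin{lemma}[Duality]\label{lem:dual}
The map $X$ is a bijection from the critical points of $\Psi$ onto those of $\Phi$. Let $\hx=X(\hw)$ be critical, and put $D=(1-p)\Diag(\hx_i^{p-2})$, $H=\nabla^2\Phi(\hx)$ and $K=\nabla^2\Psi(\hw)$. Then:
\begin{enumerate}
\item[$(a)$] The map $v\mapsto D^{-1}A^\top v$ is an isomorphism from $\ker K$ onto $\ker H$. If $K\hw=0$, then $H\hx=0$.
\item[$(b)$] If $\hw$ has order $N$ with coefficient $c$, then $\hx$ has order $N$ with coefficient $-c$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\nabla\Psi(w)=w-b+AX(w)$ and $X_i(w)^{p-1}=\langle a_i,w\rangle$. Also, $\langle w,AX(w)\rangle=\sum_iX_i(w)^p=\nu U(w)$ and $\nu/p=\nu+1$. Substitution yields
\begin{equation}\label{eq:dual}
\begin{aligned}
 \nabla\Phi(X(w))&=A^\top\nabla\Psi(w),\\
 \Phi(X(w))&=\tfrac12\|\nabla\Psi(w)\|^2-\Psi(w).
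\end{aligned}
\end{equation}
Thus $X$ maps critical points to critical points, and its inverse on them is $x\mapsto b-Ax$.

Since $H=A^\top A-D$ and $K=I-AD^{-1}A^\top$, the map in $(a)$ has inverse $u\mapsto Au$. Moreover, $D^{-1}A^\top\hw=\hx/(1-p)$. This proves $(a)$. For $(b)$, compose the curve of Definition~\ref{def:order} with $X$ and use \eqref{eq:dual}. The new curve has nonzero velocity because $X'(\hw)=-D^{-1}A^\top$ is injective on $\ker K$.
\end{proof}

Now let $m=2$ and $b=(b_1,0)$ with $b_1>0$. Given $E\in\R$, put
\[
 Q(\lambda,t)=\lambda^\nu\Bigl(\tfrac12(1+t^2)\lambda^2-b_1\lambda+E\Bigr),\qquad\lambda>0.
\]
Since $U$ is homogeneous of degree $-\nu$,
\begin{equation}\label{eq:G}
 G(\lambda,t):=\lambda^\nu\bigl(\Psi(\lambda,\lambda t)+E\bigr)=Q(\lambda,t)-U(1,t).
\end{equation}
The radial derivative of $G$ therefore does not depend on $A$:
\begin{equation}\label{eq:radial}
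 \partial_\lambda G=\partial_\lambda Q
 =\lambda^{\nu-1}\Bigl(\tfrac{\nu+2}2(1+t^2)\lambda^2-(\nu+1)b_1\lambda+\nu E\Bigr).
\end{equation}
Suppose that
\begin{equation}\label{eq:sigma}
 E>0,\qquad \sigma:=\frac{(\nu+1)b_1}{\sqrt{2\nu(\nu+2)E}}>1,
\end{equation}
and put $\ell=\sqrt{\sigma^2-1}$. The quadratic in \eqref{eq:radial} has two distinct real roots exactly when $|t|<\ell$. The smaller root is
\begin{equation}\label{eq:lambda}
 \lambda(t)=\frac{\sqrt{2\nu E/(\nu+2)}}{\sigma+\sqrt{\ell^2-t^2}},
\end{equation}
and $\partial^2_\lambda G<0$ there. We define $V(t)=Q(\lambda(t),t)$.

The key fact is that $V$ has the same form as $U(1,\cdot)$, with a continuum of columns.

\begin{proposition}[Stieltjes representation]\label{prop:stieltjes}
Under \eqref{eq:sigma}, there is a nonzero finite positive measure $\omega$ on $[-1/\ell,1/\ell]$, without atoms, such that
\begin{equation}\label{eq:stieltjes}
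 V(t)=\int(1+\alpha t)^{-\nu}\,d\omega(\alpha),\qquad|t|<\ell.
\end{equation}
As $\sigma\to+\infty$, the image of $\omega/V(0)$ under $\alpha\mapsto\ell\alpha$ converges weakly to a probability measure on $[-1,1]$ without atoms.
\end{proposition}
\begin{proof}
Below, $C$ denotes various positive constants. Let $a>0$, $c>1/2$ and $|\xi|<1$. The probability density on $]-1,1[$ proportional to $(1-\alpha^2)^{c-3/2}$ has even moments $(1/2)_j/(c)_j$. Termwise integration shows that the mean of $(1+\alpha\xi)^{-a}$ is ${}_2F_1(\frac a2,\frac{a+1}2;c;\xi^2)$. This function equals $(1-\xi^2)^{-a/2}$ for $c=(a+1)/2$. It equals $2^a(1+\sqrt{1-\xi^2})^{-a}$ for $c=a+1$, by \cite[(15.4.17)]{DLMF}. Putting $\xi=(u-v)/(u+v)$ in the second case, we obtain
\begin{align}
 (1-\xi^2)^{-a/2}&=C\int_{-1}^1(1+\alpha\xi)^{-a}(1-\alpha^2)^{a/2-1}\,d\alpha,\label{eq:I1}\\
 (\sqrt u+\sqrt v)^{-2a}&=C\int_0^1\bigl(ru+(1-r)v\bigr)^{-a}\bigl(r(1-r)\bigr)^{a-1/2}\,dr,\label{eq:I2}
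\end{align}
the latter for all $u,v>0$.

Regard $\lambda$ and $V$ as functions of $z=t^2$. The same formulas define them for all $z<\ell^2$. As $z\to-\infty$, we have $\lambda=O(|z|^{-1/2})$, so $V\to0$. Since $\partial_\lambda Q=0$ at the root,
\begin{equation}\label{eq:Vz}
 \frac{dV}{dz}=\frac12\lambda^{\nu+2}=C\bigl(\sqrt{\ell^2-z}+\sigma\bigr)^{-\nu-2}.
\end{equation}
Apply \eqref{eq:I2} with $a=1+\nu/2$, $u=\ell^2-z$ and $v=\sigma^2$. Then $ru+(1-r)v=\sigma^2-r-rz$. Integration in $z$ from $-\infty$, justified by Tonelli's theorem, gives
\[
 V(t)=C\int_0^1(1-\delta_r^2t^2)^{-\nu/2}\,
 (1-r/\sigma^2)^{-\nu/2}\,r^{(\nu-1)/2}(1-r)^{(\nu+1)/2}\,dr,
\]
where $\delta_r=\sqrt{r/(\sigma^2-r)}\leq1/\ell$.

Now use \eqref{eq:I1} with $a=\nu$ and $\xi=\delta_rt$. We obtain \eqref{eq:stieltjes}, where $\omega$ is the image under $(r,\alpha)\mapsto\delta_r\alpha$ of the integrable density
\[
 C\,(1-r/\sigma^2)^{-\nu/2}\,r^{(\nu-1)/2}(1-r)^{(\nu+1)/2}(1-\alpha^2)^{\nu/2-1}
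\]
on $]0,1[\,\times\,]-1,1[$. This image has no atoms, and its mass is $V(0)$. The last assertion follows by dominated convergence, since $\ell\delta_r\to\sqrt r$.
\end{proof}

\begin{lemma}[Order of contact]\label{lem:contact}
Assume \eqref{eq:sigma}. Let $|t_0|<\ell$, and suppose that $\hw=\lambda(t_0)(1,t_0)$ lies in the domain of $\Psi$. Put $\Theta(t)=V(t)-U(1,t)$. Then:
\begin{enumerate}
\item[$(a)$] The conditions $\Psi(\hw)=-E$, $\nabla\Psi(\hw)=0$ and $\det\nabla^2\Psi(\hw)=0$ hold together if and only if $\Theta(t_0)=\Theta'(t_0)=\Theta''(t_0)=0$.
\item[$(b)$] If $\Theta(t_0+\tau)=c\tau^N+O(|\tau|^{N+1})$ with $N\geq3$ and $c\neq0$, then $X(\hw)$ is a critical point of $\Phi$ of order $N$, whose coefficient has the sign of $-c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Along $(\lambda(t),t)$ we have $G=\Theta$, $\partial_\lambda G=0$, $\partial_tG=\Theta'$ and $\partial_\lambda^2G<0$. The Schur complement of $\partial_\lambda^2G$ in $\nabla^2G$ is $\Theta''$. Moreover, $(\lambda,t)$ are local coordinates in which $\Psi+E=\lambda^{-\nu}G$. Where $G$ and $\nabla G$ vanish, the Hessians of $\Psi$ and $G$ thus have the same rank. This proves $(a)$ and shows that the rank is one in $(b)$.

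On the curve $\lambda(t)(1,t)$, we have $\Psi+E=\lambda^{-\nu}\Theta$ and $\|\nabla\Psi\|=O(|\Theta|+|\Theta'|)$. Hence $\hw$ has order $N$ with coefficient $\lambda(t_0)^{-\nu}c$, and Lemma~\ref{lem:dual}$(b)$ applies.
\end{proof}

\subsection{The Upper Bound}

We return to the notation of (A). Only the columns that are active at the critical point need to have small rank.

\begin{theorem}[Upper bound in rank two]\label{thm:upper}
Assume (A1). Let $\hx\neq0$ be a critical point of $F_\kappa$ with support $S$, and suppose that $\operatorname{rank}A_S\leq2$. Put $s=|S|$ and $N_s=\max\{4,2s-1\}$. Then $F_\kappa$ has KL exponent $1-1/N_s$ at $\hx$.

In particular, if $\operatorname{rank}A\leq2$ and $n\geq3$, every sequence satisfying (A2) and its limit $\hx$ obey
\[
 \|x_k-\hx\|=O\bigl(k^{-1/(2n-3)}\bigr),\qquad
 F_\kappa(x_k)-F_\kappa(\hx)=O\bigl(k^{-(2n-1)/(2n-3)}\bigr).
\]
\end{theorem}
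\begin{proof}
It suffices to consider $\Phi_S$. Change the signs of columns so that $\hx_S$ is positive, divide by $p\rho$, and use orthonormal coordinates in the range of $A_S$. Up to an additive constant, this gives \eqref{eq:normalized} with $m\leq2$. We use the notation of Lemma~\ref{lem:dual}. If $H$ is nonsingular, the exponent is $1/2$. We may therefore assume that $H$, and hence $K$, is singular.

\medskip\noindent\emph{Case 1: $K\hw=0$.} Then $H\hx=0$, and Taylor's formula gives
\[
 \langle\nabla\Phi(\hx+u),\hx\rangle
 =\frac{(1-p)(2-p)}2\sum_i\hx_i^{p-2}u_i^2+O(\|u\|^3).
\]
Thus $\|u\|^2=O(\|\nabla\Phi(\hx+u)\|)$. Since
\[
 \Phi(\hx+u)-\Phi(\hx)=\tfrac12\langle\nabla\Phi(\hx+u),u\rangle+O(\|u\|^3),
\]
the exponent $2/3$ is valid.

In the remaining cases $m=2$ and $K$ has rank one. It is therefore semidefinite, and $\langle K\hw,\hw\rangle\neq0$.

\medskip\noindent\emph{Case 2: $\langle K\hw,\hw\rangle>0$.} Let $v$ span $\ker K$. The reduced function $\psi$ of $\Psi$ along $v$ is obtained by local minimization in the orthogonal direction. Hence
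\[
 \psi(t)\leq\Psi(\hw+tv)-\Psi(\hw)=c_3t^3-c_4t^4+O(|t|^5).
\]
Here $c_4>0$, because $A^\top v\neq0$ and the fourth derivative of $\xi^{-\nu}$ is positive. Adding the inequalities for $t$ and $-t$ shows that $\psi$ is not $O(|t|^5)$. Thus $\hw$, and hence $\hx$, has order $3$ or $4$. By Lemma~\ref{lem:order}, the exponent $3/4$ is valid.

\medskip\noindent\emph{Case 3: $\langle K\hw,\hw\rangle<0$.} Criticality gives $\langle b,\hw\rangle=\|\hw\|^2+\nu U(\hw)>0$. After a rotation, $b=(b_1,0)$ and $\hw=\lambda_0(1,t_0)$ with $b_1,\lambda_0>0$. Put $E=-\Psi(\hw)=\Phi(\hx)>0$. At $(\lambda_0,t_0)$, the function $G$ in \eqref{eq:G} satisfies
\[
 \partial_\lambda G=0,\qquad\partial^2_\lambda G=\lambda_0^{\nu-2}\langle K\hw,\hw\rangle<0.
\]
So $\lambda_0$ is the smaller of two distinct real roots in \eqref{eq:radial}. It follows that \eqref{eq:sigma} holds, $|t_0|<\ell$ and $\lambda_0=\lambda(t_0)$.

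Let $\omega_0$ be the image of $(1+\alpha t_0)^{-\nu}\,d\omega(\alpha)$ under $\alpha\mapsto\alpha/(1+\alpha t_0)$. This positive measure has compact support and no atoms. For small $\tau$,
\[
 V(t_0+\tau)=\int(1+\alpha\tau)^{-\nu}\,d\omega_0(\alpha),\qquad
 U(1,t_0+\tau)=\sum_{i=1}^s\omega_i(1+\alpha_i\tau)^{-\nu},
\]
for suitable $\omega_i>0$ and $\alpha_i\in\R$. Therefore
\begin{equation}\label{eq:moments}
 \Theta(t_0+\tau)=\sum_{j\geq0}\binom{-\nu}{j}\varepsilon_j\tau^j,\qquad
 \varepsilon_j=\int\alpha^j\,d\omega_0-\sum_{i=1}^s\omega_i\alpha_i^j.
\end{equation}
The binomial coefficient is nonzero and has sign $(-1)^j$. By Lemma~\ref{lem:contact}$(a)$, $\varepsilon_0=\varepsilon_1=\varepsilon_2=0$.

If $\varepsilon_j\neq0$ for some $j\leq2s-1$, then $\hx$ has order at most $2s-1$, and Lemma~\ref{lem:order} gives the claim. Otherwise, the formula with nodes $\alpha_i$ and weights $\omega_i$ integrates every polynomial of degree at most $2s-1$ exactly. Consequently,
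\[
 \varepsilon_{2s}=\int\prod_{i=1}^s(\alpha-\alpha_i)^2\,d\omega_0(\alpha)>0.
\]
By Lemma~\ref{lem:contact}$(b)$, $\hx$ then has the even order $2s$ with a negative coefficient, so the exponent $1/2$ is valid.

\medskip
Finally, $N_s\leq2n-1$ when $n\geq3$, and the rates follow from Lemma~\ref{lem:rate}.
\end{proof}

\subsection{Extremal Matrices}

The Gauss rule gives the highest order of contact, but its sign is the harmless one in the preceding proof. The slowest sequences come from rules that are exact to one degree less.

We recall the Gauss--Radau rule \cite[Section~1.4.2]{Gau}. Let a finite positive measure have infinite support contained in a compact interval with left endpoint $\alpha_1$. Then there are distinct nodes $\alpha_2,\ldots,\alpha_n>\alpha_1$ and positive weights $\omega_1,\ldots,\omega_n$ such that the resulting formula is exact up to degree $2n-2$. The free nodes are the simple zeros of an orthogonal polynomial for the measure multiplied by $\alpha-\alpha_1$. Hence the nodes and weights depend continuously on the moments.

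\begin{theorem}[Sharpness]\label{thm:lower}
Let $0<p<1$, $\rho>0$, $0<\kappa\leq1$ and $n\geq3$. There are $A\in\R^{2\times n}$, $b\in\R^2$ and a critical point $\hx$ of $F_\kappa$ with the following properties.
\begin{enumerate}
\item[$(a)$] The smallest KL exponent of $F_\kappa$ at $\hx$ is $(2n-2)/(2n-1)$.
\item[$(b)$] For every admissible step, there is an initial point from which \eqref{eq:pg} generates a unique sequence, and this sequence satisfies
\[
 \|x_k-\hx\|\asymp k^{-1/(2n-3)},\qquad
 F_\kappa(x_k)-F_\kappa(\hx)\asymp k^{-(2n-1)/(2n-3)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
$(a)$ Put $b_0=(1,0)$ and choose $E$ so that \eqref{eq:sigma} holds with $b_1=1$ and a large $\sigma$, to be fixed below. Let $(\alpha_i,\omega_i)_{i=1}^n$ be the Gauss--Radau rule for the measure $\omega$ of Proposition~\ref{prop:stieltjes}, with $\alpha_1=-1/\ell$. Let $A_0$ have the columns
\[
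 a_i=(\nu\omega_i)^{-1/\nu}(1,\alpha_i)^\top.
\]
For the data $(A_0,b_0)$ in \eqref{eq:normalized}, we have $U(1,t)=\sum_i\omega_i(1+\alpha_it)^{-\nu}$. In \eqref{eq:moments}, with $t_0=0$, we obtain $\varepsilon_j=0$ for $j\leq2n-2$, whereas
\[
 \varepsilon_{2n-1}=\int(\alpha-\alpha_1)\prod_{i=2}^n(\alpha-\alpha_i)^2\,d\omega(\alpha)>0.
\]
By Lemma~\ref{lem:contact}, $\hx=X(\lambda(0),0)$ is a critical point of $\Phi$ of order $2n-1$, with positive coefficient. Set $(A,b)=\sqrt{p\rho/(2\kappa)}\,(A_0,b_0)$. Then $F_\kappa=p\rho\,\Phi$ on the positive orthant, and Lemma~\ref{lem:order} proves $(a)$.

$(b)$ We check that $\hx_i>a_\beta$ for every admissible step. By \eqref{eq:Vz} and \eqref{eq:stieltjes},
\[
 \lambda(0)^{\nu+2}=V''(0)=\nu(\nu+1)\int\alpha^2\,d\omega\leq\nu(\nu+1)V(0)/\ell^2.
\]
Since $\hx_i^{p-2}=\bigl((\nu\omega_i)^{-1/\nu}\lambda(0)\bigr)^{\nu+2}$ and $\|A_0\|^2\geq(\nu\omega_i)^{-2/\nu}$, it follows that
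\[
 \frac{(1-p)\hx_i^{p-2}}{\|A_0\|^2}\leq\frac{(1-p)\lambda(0)^{\nu+2}}{\nu\omega_i}\leq\frac{V(0)}{\ell^2\omega_i}.
\]
By the last assertion of Proposition~\ref{prop:stieltjes}, each ratio $\omega_i/V(0)$ has a positive limit as $\sigma\to+\infty$. We may thus fix $\sigma$ so that the right-hand side is at most $p/2$ for every $i$. Then
\[
 2\beta\rho(1-p)\hx_i^{p-2}\leq\beta\rho p\|A_0\|^2=\kappa\beta L<1,
\]
which means $\hx_i>a_\beta$. Apply Lemma~\ref{lem:slow} to the constant orbit, with $N=2n-1$.
\end{proof}

\section{Slow Convergence from the Origin}\label{sec:origin}

We now allow any number of measurements. We first construct a critical point of order $N$ using $O(\sqrt N)$ coordinates. We then add one coordinate that steers the sequence issued from the origin onto a slow orbit.

\subsection{A Critical Point of High Order}

\begin{proposition}\label{prop:model}
Let $\psi(\xi)=c_3\xi^3+O(\xi^4)$ be analytic near zero, with $c_3\neq0$. Let $N\geq3$, $\eta>0$, $\varepsilon>0$ and $n_0=24\lceil\sqrt N\rceil-28$. There is a symmetric matrix $H\in\R^{n_0\times n_0}$ such that:
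\begin{enumerate}
\item[$(a)$] The origin is a critical point of $\frac12\langle Hu,u\rangle+\sum_i\psi(u_i)$ of order $N$, with positive coefficient.
\item[$(b)$] $H$ has exactly one negative eigenvalue, $H\one=\eta\one$, and every eigenvalue other than $\eta$ has modulus less than $\varepsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $r=\lceil\sqrt N\rceil$ and $\mathcal I=\{1,\ldots,r\}\cup\{jr:2\leq j\leq r-1\}$. This set has $2r-2$ elements, and every integer in $[2,r^2]$ is a sum of two of them. For $i\in\mathcal I':=\mathcal I\setminus\{1\}$, let $i^-$ be its predecessor in $\mathcal I$. Put $i'=i-i^-\in\{1,r\}$, and let $i''$ be the other element of $\{1,r\}$.

Let $z$ collect the variables $y_i$ $(i\in\mathcal I)$, $\widetilde y_i$ $(i\in\mathcal I')$, $w_1$ and $w_2$. With $q_1=y_1^2+y_r^2$ and $q_2=\sum_{i\in\mathcal I'}y_{i^-}^2$, define
\[
 W_0(z)=\sum_{i\in\mathcal I'}\Bigl[(y_i-y_{i'}y_{i^-})^2+(\widetilde y_i-y_{i''}y_{i^-})^2\Bigr]-(w_1-q_1)(w_2-q_2).
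\]
The quartic terms cancel. The quadratic part is $\sum_{i\in\mathcal I'}(y_i^2+\widetilde y_i^2)-w_1w_2$. In the variables other than $t:=y_1$, it is nondegenerate and has exactly one negative eigenvalue. The cubic part $C(z)$ is a sum of $3(2r-3)+2=6r-7$ monomials, and every variable occurs in one of them. Setting all the parentheses to zero gives a curve of critical points with $y_i=t^i$ and $W_0=0$.

For $2\leq j\leq N$, choose $i_j,l_j\in\mathcal I$ with $i_j+l_j=j$, and put
\[
 W_\vartheta(z)=W_0(z)+\sum_{j=2}^N\vartheta_jy_{i_j}y_{l_j}=B_\vartheta(z)+C(z),
\]
where $B_\vartheta$ is a quadratic form. At $\vartheta=0$, the reduced function of $W_\vartheta$ in $t$ vanishes identically, and its derivative with respect to $\vartheta_j$ is $t^j$.

Write each monomial of $C$ as $24c_3f_1f_2f_3$, where the $f_j$ are nonzero multiples of variables. The four linear forms $\pm f_1\pm f_2\pm f_3$ with an even number of minus signs sum to zero. Their cubes sum to $24f_1f_2f_3$, and they determine $f_1,f_2,f_3$. Together, these forms define an injective linear map $\Lambda$ into $\R^{n_0}$ with
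\[
 \one^\top\Lambda=0,\qquad c_3\sum_i(\Lambda z)_i^3=C(z).
\]
For $\epsilon>0$, define $H$ by
\[
 \tfrac12\langle Hu,u\rangle=\epsilon^2B_\vartheta(z)+\tfrac\eta2\|v\|^2,\qquad
 u=\Lambda z+v,\quad v\perp\operatorname{range}\Lambda.
\]
Substitute $u=\epsilon^2\Lambda z+\epsilon^3v$ in the function in $(a)$ and divide by $\epsilon^6$. The result is
\[
 B_\vartheta(z)+\tfrac\eta2\|v\|^2+\epsilon^{-6}\sum_i\psi\bigl(\epsilon^2(\Lambda z+\epsilon v)_i\bigr).
\]
This expression extends analytically to $\epsilon=0$, where it equals $W_\vartheta(z)+\frac\eta2\|v\|^2$.

Its reduced function $\phi_{\epsilon,\vartheta}(t)$ is jointly analytic and has no constant or linear term in $t$. The vector of coefficients of $t^2,\ldots,t^N$ vanishes at $(\epsilon,\vartheta)=0$, and its derivative in $\vartheta$ there is the identity. By the implicit function theorem, for small $\epsilon>0$ there is $\vartheta=O(\epsilon)$ with
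\[
 \phi_{\epsilon,\vartheta}(t)=\epsilon t^N+O(|t|^{N+1}).
\]
This proves $(a)$. The Hessian in the variables other than $t$ keeps its inertia, and its Schur complement is zero. Hence $H$ has exactly one negative eigenvalue. Finally, $H$ equals $\eta I$ on $(\operatorname{range}\Lambda)^\perp$, which contains $\one$, and is $O(\epsilon^2)$ on $\operatorname{range}\Lambda$.
\end{proof}

\subsection{Steering onto a Slow Orbit}

\begin{theorem}[Slow convergence from the origin]\label{thm:origin}
Let $0<p<1$, $\rho>0$, $0<\kappa\leq1$, $\beta>0$ and $\varepsilon>0$, and let $N\geq3$ be an integer. There are $n\leq24\sqrt N$, an invertible $A\in\R^{n\times n}$, a vector $b\in\R^n$, a critical point $\hx$ of $F_\kappa$ and a nonempty open set $\mathcal O\subset\R^n$ such that:
\begin{enumerate}
\item[$(a)$] $p/2-\varepsilon<\kappa\beta\mu$ and $1-\varepsilon<\kappa\beta L<1$.
\item[$(b)$] For every $x_1\in\mathcal O\cup\{0\}$, the iteration \eqref{eq:pg} generates a unique sequence, and
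\[
 \|x_k-\hx\|\asymp k^{-1/(N-2)},\qquad F_\kappa(x_k)-F_\kappa(\hx)\asymp k^{-N/(N-2)}.
\]
\item[$(c)$] The restricted Hessian $H_S$ at $\hx$ has exactly one negative eigenvalue.
\end{enumerate}
\end{theorem}
\begin{proof}
Every pair $(M,d)$ with $0\prec M\prec I$ arises through \eqref{eq:Md} from an invertible matrix $A$ and some $b$. It therefore suffices to construct such a pair.

\medskip\noindent\emph{Step 1: a problem in dimension $n_0$.} Choose $a>a_\beta$ so close to $a_\beta$ that
\[
 \delta_0:=\beta\rho p(1-p)a^{p-2}\in\,]p/2-\varepsilon/2,\,p/2[.
\]
Choose $0<\delta<1-p/2$ with $\chi(a)-\delta a>\tau_\beta$. Let $\psi(\xi)$ be $\rho(a+\xi)^p$ minus its Taylor polynomial of degree two. Apply Proposition~\ref{prop:model} with $\eta=(1-\delta-\delta_0)/\beta$ and a small tolerance, and set
\[
 M=(1-\delta_0)I-\beta H,\qquad d=(\chi(a)-\delta a)\one.
\]
Then $M\one=\delta\one$, $0\prec M\prec I$ and $\lambda_{\max}(M)<1-p/2+\varepsilon$. The corresponding objective satisfies
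\[
 F_\kappa(a\one+u)-F_\kappa(a\one)=\tfrac12\langle Hu,u\rangle+\sum_i\psi(u_i).
\]
Thus $a\one$ is a critical point of order $N$ with positive coefficient.

The segment $[0,a]\one$ lies in $\Omega$, and $T$ acts on it by
\[
 \xi\mapsto\chi^{-1}\bigl(\chi(a)-\delta(a-\xi)\bigr).
\]
This map is increasing, fixes $a$, and has Lipschitz constant at most $\delta/(1-p/2)<1$. All orbits on the segment therefore converge linearly to $a\one$.

Write $x^\circ=T(0)=\xi_0\one$, so that $a_\beta<\xi_0\leq a$. Take $\varsigma<1$ close to $1$, and apply Lemma~\ref{lem:slow} to the orbit of $\varsigma x^\circ$. We obtain an orbit $\{x'_j\}_{j\geq1}$ that satisfies \eqref{eq:slow} and has all its entries in $]a_\beta,2a[$. The vector
\[
 v:=M(x^\circ-x'_1)
\]
can be made as close as we wish to $\delta(1-\varsigma)\xi_0\one$. Hence we may assume that its entries are positive and as small as required below.

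\medskip\noindent\emph{Step 2: one more coordinate.} For $\zeta\in\,]a_\beta,2a_\beta[$, put
\[
 \widetilde M=\begin{pmatrix}M&-v/\zeta\\-v^\top/\zeta&\langle v,x^\circ-\frac12x_1'\rangle/\zeta^2\end{pmatrix},\qquad
 \widetilde d=\begin{pmatrix}d\\ \chi(\zeta)\end{pmatrix}.
\]
The Schur complement of $M$ is $\langle v,x_1'\rangle/(2\zeta^2)>0$, so $\widetilde M\succ0$. As $v\to0$, the matrix $\widetilde M$ tends to $\Diag(M,0)$, uniformly in $\zeta$. For small $v$ we thus have $\widetilde M\prec I$, and $(a)$ holds. The dimension is $n=n_0+1<24\sqrt N$.

Run the new iteration from the origin. The second iterate is $(x^\circ,\zeta)$. The proximal inputs at $(x^\circ,\zeta)$ and at $(x'_j,0)$ are, respectively,
\[
 \Bigl(Mx_1'+d,\ \chi(\zeta)-\frac{\langle v,x_1'\rangle}{2\zeta}\Bigr),\qquad
 \Bigl(Mx_j'+d,\ \chi(\zeta)-\frac{\langle v,x_j'\rangle}{\zeta}\Bigr).
\]
The subtracted quantities lie between $\|v\|_1/4$ and $2a\|v\|_1/a_\beta$. Take $v$ so small that the latter bound is less than $\tau_\beta$. Then take $\zeta$ so close to $a_\beta$ that $\chi(\zeta)-\tau_\beta<\|v\|_1/4$.

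The last coordinate of each of these inputs now lies in $]0,\tau_\beta[$ and is mapped to zero. Therefore $x_k=(x'_{k-1},0)$ for every $k\geq3$. On $\R^{n_0}\times\{0\}$, the new objective differs from that of Step~1 by a constant. This proves $(c)$, and also $(b)$ for $x_1=0$, with $\hx=(a\one,0)$.

Finally, the set $\mathcal O=\{x:\|\widetilde Mx+\widetilde d\|_\infty<\tau_\beta\}$ is open, and it is nonempty because $\widetilde M$ is invertible. One iteration maps all of $\mathcal O$ to the origin, which completes the proof of $(b)$.
\end{proof}

\begin{remark}
The constant $p/2$ in $(a)$ cannot be increased. Nonzero coordinates of a limit have magnitude at least $a_\beta$, so $\beta H_S\succeq(\kappa\beta\mu-p/2)I$. If $\kappa\beta\mu>p/2$, convergence is therefore linear; this is essentially the concentration condition of \cite{ZLX}. By Theorem~\ref{thm:origin}, no power rate that is uniform in the dimension survives under the weaker condition $\kappa\beta\mu>p/2-\varepsilon$, for any $\varepsilon>0$.
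\end{remark}

\section{Conclusions}\label{sec:concl}

For two measurements and $n\geq3$ unknowns, the convergence theorem of \cite{BLY} can be supplemented by the rate $k^{-1/(2n-3)}$, and by no better rate. The exponent is the same for all $p\in\,]0,1[$, and it is determined by the degree of the Gauss--Radau rule. For general matrices the rate can be as slow as $k^{-C/n^2}$, with an absolute constant $C$, even from the origin and from an open set of initial points.

These are worst-case statements. The data are specially chosen, and the limits are saddle points, as they must be in view of \cite{HLMY}. For three or more measurements we do not prove a matching upper bound. Determining the exact rate in that case remains open.

\end{document}
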